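# A Jackson inequality for arbitrary distributions with finite moments, with applications to moment-recovered regression

Claude

*Autonomous unpublished manuscript*

**Keywords:** product moments; regression function; Christoffel function; Jackson inequality; moment determinacy

**Abstract.** Let $X$ be a real random variable with $2\alpha$ finite moments and more than $\alpha$ support points. We bound the mean-square error with which a regression function of smoothness $k<\alpha$ is recovered from product moments. The distribution of $X$ enters only through its moments, and the constant depends on $k$ alone. No density, regularity or further tail condition is imposed. The bound is a Jackson inequality in $L^2$ and a quantitative form of M. Riesz's density theorem. We also prove two converse results. If the distribution is doubling on an interval, we find the exact order of polynomial approximation for smooth functions supported there. If only its moments are known, we find the minimax error, up to absolute constants, for regression functions of bounded $\beta$-variation. Applications concern the conditional variance, the logarithmic derivative of a density and multiplicative censoring.

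## 1. Introduction

Let $(X,Y)$ be a pair of real random variables of which only finitely many product moments
$$m(i,j)=E(Y^iX^j),\qquad i=0,1,2,$$
are available. We ask how accurately they determine $r(x)=E(Y\mid X=x)$ and $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$ when nothing else is known about the distribution $F$ of $X$.

Mnatsakanov and Garai [1] obtained uniform error bounds of order $1/\alpha$ from $\alpha$ moments, for known distributions on $[0,1]$. For an unknown moment-determinate (M-determinate) distribution on the half line, they proposed an approximant based on exponential moments and gave no error bound. They also raised the problem of choosing $\alpha$ to guarantee a prescribed accuracy.

A classical question lies behind these problems. By a theorem of M. Riesz, polynomials are dense in $L^2(F)$ whenever $F$ is M-determinate [2]. The least-squares polynomials, which are functions of the product moments, therefore converge to $r$. At what rate do they converge, and can the rate be read from the moments?

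Three groups of earlier results are relevant. First, Jackson inequalities are known for regular weights, notably doubling weights on an interval [3,4] and exponential weights on the line [5,6]. The recent rates for density recovery in [7] likewise require a smooth positive density on a compact set. Second, Koehler and Wu [8] obtain $L^2$ rates under Carleman's condition, which is stronger than determinacy. Third, the Chebyshev–Markov–Stieltjes construction gives Freud's bound [5,9,10]
$$\inf_{\deg P\le2\alpha}\int|f-P|\,dF\le\int\lambda_\alpha(y)\,|df(y)|,$$
where $\lambda_\alpha$ is the Christoffel function. This is the closest predecessor of our result, since it needs no regularity of $F$. However, it concerns $L^1$ and does not control the least-squares error.

The first-order case of our main theorem is
$$\inf_{\deg P<\alpha}\int|f-P|^2dF\le C\sum_{n=0}^{\alpha}\Big(\int_{I_n}\sqrt{\lambda_\alpha(y)}\,|df(y)|\Big)^2. \tag{1}$$
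Here $C$ is absolute, and the $I_n$ are the intervals cut out by the zeros of the $\alpha$th orthogonal polynomial. To our knowledge, no such inequality was available for general $F$.

The sum of squares in (1) is essential. For the uniform distribution and Lipschitz $f$ it gives the correct error $\alpha^{-1}$, whereas adding the errors of individual jumps gives only $\alpha^{-1/2}$. We approximate a single jump by the interpolation method of Holt and Vaaler [11] and Littmann [12]. The new ingredient is a square-summation estimate for nearly interlacing sets of zeros, valid however irregularly they are spaced.

Section 2 proves the inequality for every order of smoothness, followed by the two converse results. Section 3 treats derivatives, multiplicative censoring and sample moments. Section 4 summarizes the results and their limits.

## 2. Approximations of $r(x)$

Throughout, $1\le k<\alpha$ are integers. The distribution $F$ has a finite moment of order $2\alpha$ and more than $\alpha$ support points. We write $\|\cdot\|_F$ for the norm of $L^2(F)$, and $\mathcal M$ for the set of distributions on $\mathbb R$ that share the moments of $F$ up to order $2\alpha$.

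Let $p_0,\dots,p_\alpha$ be the orthonormal polynomials of $F$. If $EY^2<\infty$, then
$$r_\alpha(x)=\sum_{j=0}^\alpha E[Yp_j(X)]\,p_j(x) \tag{2}$$
is the orthogonal projection of $r$ onto the polynomials of degree at most $\alpha$. It uses only $m(0,j)$ for $j\le2\alpha$ and $m(1,j)$ for $j\le\alpha$. Put
$$K(x,y)=\sum_{j=0}^\alpha p_j(x)p_j(y),\qquad \lambda_\alpha(y)=\frac1{K(y,y)},\qquad q_y(x)=\frac{K(x,y)}{K(y,y)}.$$
Thus $q_y(y)=1$ and $\|q_y\|_F^2=\lambda_\alpha(y)$. The zeros $x_1<\dots<x_\alpha$ of $p_\alpha$ define the *cells*
$$I_0=(-\infty,x_1],\qquad I_n=(x_n,x_{n+1}]\quad(0<n<\alpha),\qquad I_\alpha=(x_\alpha,\infty).$$

We use three classical facts [2,9,13].

**(F1)** All zeros of $q_y$ are real and simple. If $p_\alpha(y)\ne0$, there is exactly one in each cell other than the cell of $y$. If $p_\alpha(y)=0$, they are the remaining zeros of $p_\alpha$.

**(F2)** If $p_\alpha(y)\neq0$, then $y$ and the zeros of $q_y$ form a *canonical set* $t_0<\dots<t_\alpha$, with $t_n\in I_n$. Distinct canonical sets are disjoint. The distribution with masses $\lambda_\alpha(t_n)$ at $t_n$ belongs to $\mathcal M$. Every $G\in\mathcal M$ satisfies the Chebyshev–Markov–Stieltjes inequalities
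$$\sum_{j<n}\lambda_\alpha(t_j)\le G((-\infty,t_n))\le G((-\infty,t_n])\le\sum_{j\le n}\lambda_\alpha(t_j).$$

**(F3)** The Gauss quadrature measure $F^*$, supported on $x_1,\dots,x_\alpha$, satisfies $\|P\|_{F^*}\le\|P\|_F$ for $\deg P\le\alpha$. Equality holds if $\deg P<\alpha$.

### 2.1. The upper bound

Let $\mathcal V_k$ consist of the functions $f$ on $\mathbb R$ whose $k$th distributional derivative $df^{(k-1)}$ is a locally finite signed measure. We take $f$ left-continuous if $k=1$ and continuous if $k\ge2$. A regression function may be extended in any way off the support of $F$.

Let $d_k(y)$ be the product of the distances from $y$ to the $k-1$ nearest zeros of $q_y$, with $d_1=1$. Define
$$B_{\alpha,k}(f)=\left\{\sum_{n=0}^\alpha\Big(\int_{I_n}d_k(y)\sqrt{\lambda_\alpha(y)}\,|df^{(k-1)}(y)|\Big)^2\right\}^{1/2}.$$

**Theorem 1.** *There is a constant $C_k$, depending only on $k$, with the following property. If $f\in\mathcal V_k$ and $B_{\alpha,k}(f)<\infty$, then some polynomial $P$ of degree less than $\alpha$ satisfies*
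$$\|f-P\|_G\le C_kB_{\alpha,k}(f)\qquad\text{for every }G\in\mathcal M.$$
*In particular, if $EY^2<\infty$ and $r\in\mathcal V_k$, then*
$$\|r-r_\alpha\|_F\le C_kB_{\alpha,k}(r).$$

**Proof.** In this proof, $c$ and $C$ denote positive constants depending at most on $k$.

*Step 1: a single jump.* Let $Z\subset\mathbb R$ be finite and nonempty, and let $y\notin Z$. Set
$$\pi_Z(x)=\prod_{a\in Z}\frac{a-x}{a-y},\qquad
\frac1{\ell(y,Z)^{2}}=\Big(\sum_{a\in Z}\frac1{y-a}\Big)^2+\sum_{a\in Z}\frac1{(y-a)^2},$$
$$\theta(x;y,Z)=\min\Big\{1,\frac{\ell(y,Z)}{|x-y|}\Big\}.$$
We construct a polynomial $Q_Z$ of degree less than $|Z|$ such that
$$|\mathbf 1_{\{x>y\}}-Q_Z(x)|\le C\,|\pi_Z(x)|\,\theta(x;y,Z),\qquad x\in\mathbb R. \tag{3}$$

Translate so that $y=0$, and expand in partial fractions:
$$\frac1{\pi_Z(x)}=\sum_{a\in Z}\frac{\gamma_a}{1-x/a}=R_+(x)+R_-(x).$$
Here $R_+$ collects the terms with $a>0$ and $R_-$ those with $a<0$. Take $Q_Z=\pi_ZR_+$.

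Let $U=\sum_{a\in Z}\xi_a/a$, where the $\xi_a$ are independent standard exponential variables. Its characteristic function is $1/\pi_Z(it)$. Hence its law is the linear combination, with coefficients $\gamma_a$, of the laws of $\xi_a/a$. It follows that
$$R_+(x)=E[e^{xU};U>0]\quad(x\le0),\qquad R_-(x)=E[e^{xU};U<0]\quad(x\ge0).$$
The difference $\mathbf 1_{\{x>0\}}-Q_Z$ equals $-\pi_ZR_+$ for $x\le0$ and $\pi_ZR_-$ for $x>0$. Its modulus is therefore at most $|\pi_Z(x)|\,Ee^{-|xU|}$.

The variable $U$ has a log-concave density, and $EU^2=\ell^{-2}$ with $\ell=\ell(0,Z)$. Every log-concave variable satisfies
$$\Pr(|U|\le t)\le Ct\,(EU^2)^{-1/2}$$
with an absolute constant [14, Theorem 8, degree one]. Consequently, for $x\ne0$,
$$Ee^{-|xU|}=\int_0^\infty|x|e^{-|x|t}\Pr(|U|\le t)\,dt\le\frac{C\ell}{|x|}.$$
The expectation is also at most one, which proves (3).

*Step 2: truncated powers.* Put $b=k+1$. Call a pair $(y,Z)$ *admissible for $I_n$* if

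- $y\in I_n$;
- $Z$ has at most one point in each cell, and none in $I_n$;
- at most $b$ cells contain no point of $Z$.

Such a set $Z$ is nonempty because $\alpha>k$. Let $\theta_n(x)$ be the supremum of $\theta(x;y,Z)$ over these pairs.

Fix $y\in I_n$ and let $Z$ be the zero set of $q_y$, so that $q_y=\pi_Z$. Let $T_0$ consist of the $k-1$ points of $Z$ nearest to $y$, with ties broken to the left. By (F1), the pair $(y,Z\setminus T)$ is admissible for every $T\subset T_0$. With $\pi_\emptyset=1$, we have
$$(x-y)^{k-1}=\prod_{a\in T_0}(a-y)\Big(1-\frac{a-x}{a-y}\Big)
=\Big(\prod_{a\in T_0}(a-y)\Big)\sum_{T\subset T_0}(-1)^{|T|}\pi_T(x).$$
Apply (3) to $Z\setminus T$, multiply by $\pi_T$, and form this linear combination. Since $\pi_T\pi_{Z\setminus T}=q_y$, we obtain a polynomial $P_y$ of degree less than $\alpha$, measurable in $y$, such that
$$e_y(x)=(x-y)^{k-1}\mathbf 1_{\{x>y\}}-P_y(x)$$
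satisfies
$$|e_y(x)|\le C\,d_k(y)\,|q_y(x)|\,\theta_n(x). \tag{4}$$

*Step 3: square summation.* We prove that
$$\sum_{n=0}^\alpha\theta_n(x)^2\le C\qquad\text{for every }x\in\mathbb R. \tag{5}$$
It suffices to bound the sum for an arbitrary choice of one admissible pair $(y_n,Z_n)$ for each cell. Write $\ell_n=\ell(y_n,Z_n)$. We treat the cells to the right of $x$, the other side being symmetric. Translate so that $x=0$, and shift the indices so that $0\in I_0$.

Fix $0<\varepsilon\le1$ and put
$$A=\{n\ge\max(4b+2,\varepsilon^{-3/2}):\ \ell_n\ge\varepsilon y_n\}.$$
This set has three properties.

(a) *If $n\in A$, then $n\le2\varepsilon^{-2}$.* Indeed, $Z_n$ has at least $n-1-b\ge n/2$ points in $(0,y_n)$. Thus $\ell_n^{-2}\ge n/(2y_n^2)$.

(b) *If $n\in A$ and $n'>n+b$, then $y_{n'}\ge(1+\varepsilon)y_n$.* Indeed, some $a\in Z_n$ lies between $y_n$ and $y_{n'}$, and $a-y_n\ge\ell_n$.

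(c) *If $n<n'$ belong to $A$ and $y_{n'}\ge2y_n$, then $n'-n\ge c\varepsilon^2n^2$.*

To prove (c), write $y=y_n$, $y'=y_{n'}$ and
$$D=\sum_{a\in Z_n}\frac1{y-a}-\sum_{a'\in Z_{n'}}\frac1{y'-a'}.$$
By the definition of $\ell$, we have $D\le\ell_n^{-1}+\ell_{n'}^{-1}$.

For $j<n$ and for $j>n'+1$, pair $a\in Z_n\cap I_j$ with $a'\in Z_{n'}\cap I_{j-1}$ whenever both exist. A pair with $j>n'+1$ contributes positively to $D$, because $a-y>a'-y'>0$. A pair with $j<n$ has $a'<a<y$, so it contributes at least
$$\frac1{y-a}-\frac1{y'-a}=\frac{y'-y}{(y-a)(y'-a)}>0.$$
If $1\le j<n$, then $a>0$, and this contribution is at least $1/y-1/y'\ge1/(2y)$. There are at least $n-1-2b\ge n/2$ such pairs.

Each of the two sets has at most $n'-n+b+3$ unpaired points. By the Cauchy–Schwarz inequality, their total contribution to $D$ has modulus at most $\sqrt{n'-n+b+3}\,(\ell_n^{-1}+\ell_{n'}^{-1})$. Therefore
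$$\frac n{4y}\le\big(1+\sqrt{n'-n+b+3}\big)\big(\ell_n^{-1}+\ell_{n'}^{-1}\big)\le\frac{C\sqrt{n'-n}}{\varepsilon y},$$
which proves (c).

Now suppose that $A$ is nonempty, and let $M=(b+1)\lceil1/\varepsilon\rceil$. Select every $M$th element of $A$, starting with the first. This gives $n_1<\dots<n_s$ with $|A|\le sM$. By (b),
$$y_{n_{i+1}}\ge(1+\varepsilon)^{\lceil1/\varepsilon\rceil}y_{n_i}\ge2y_{n_i}.$$
Properties (c) and (a) then give
$$\frac1{n_i}-\frac1{n_{i+1}}\ge\frac{c\varepsilon^2}{1+c\varepsilon^2n_i}\ge\frac{c\varepsilon^2}{1+2c}.$$
Since $1/n_1\le\varepsilon^{3/2}$, summation yields $s\le C\varepsilon^{-1/2}$. Hence $|A|\le C\varepsilon^{-3/2}$.

After restoring the small indices excluded from $A$, at most $C\varepsilon^{-3/2}$ indices $n\ge1$ satisfy $\ell_n/y_n\ge\varepsilon$. Thus
$$\sum_{n\ge1}\min\{1,\ell_n/y_n\}^2\le\int_0^12\varepsilon\cdot C\varepsilon^{-3/2}\,d\varepsilon=4C.$$
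The cell containing $x$ contributes at most one. This proves (5).

*Step 4: integration.* Let $\rho=df^{(k-1)}$ and
$$e(x)=\frac1{(k-1)!}\int e_y(x)\,d\rho(y).$$
Since $|q_y(x)|^2\le K(x,x)\lambda_\alpha(y)$, inequality (4) shows that the integral converges absolutely for every $x$.

A divided difference of order $\alpha$ annihilates each $P_y$. By Taylor's formula with integral remainder, it therefore takes the same value on $e$ as on $f$. Hence $P=f-e$ is a polynomial of degree less than $\alpha$. By (4), (5) and the Cauchy–Schwarz inequality,
$$|f(x)-P(x)|^2\le C_k^2\sum_{n=0}^\alpha\Big(\int_{I_n}d_k(y)|q_y(x)|\,d|\rho|(y)\Big)^2. \tag{6}$$
Integrate (6) against $G\in\mathcal M$ and apply Minkowski's integral inequality to each term. Since $\|q_y\|_G=\sqrt{\lambda_\alpha(y)}$, the theorem follows. $\square$

**Remark 1.** If $|r^{(k)}|\le L$, then
$$\|r-r_\alpha\|_F\le C_kL\Big\{\sum_n\Big(\int_{I_n}d_k\sqrt{\lambda_\alpha}\,dy\Big)^2\Big\}^{1/2}.$$
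The integrals are finite, because the integrand is $O(|y|^{k-1-\alpha})$ at infinity. They are computed from $m(0,j)$, $j\le2\alpha$. Thus, given a smoothness bound, the moments themselves provide a sufficient test for a prescribed accuracy.

**Corollary 1.**

*(i) Let $F$ be M-determinate on $\mathbb R$, with infinite support. Let $r\in\mathcal V_1$ be continuous, with $\int(1+|y|)^{-N}|dr(y)|<\infty$ for some integer $N\ge1$. Then $B_{\alpha,1}(r)\to0$ as $\alpha\to\infty$.*

*(ii) Let $EY^4<\infty$, and suppose that $r$ and $v(x)=E(Y^2\mid X=x)$ belong to $\mathcal V_k$. Define $v_\alpha$ by (2) with $Y^2$ in place of $Y$, and put $\sigma_\alpha^2=v_\alpha-r_\alpha^2$. Then*
$$\int|\sigma^2-\sigma_\alpha^2|\,dF\le C_k\big\{B_{\alpha,k}(v)+2\sqrt{m(2,0)}\,B_{\alpha,k}(r)\big\}.$$

*(iii) The Lagrange interpolant $L_\alpha f$ of $f\in\mathcal V_k$ at the zeros of $p_\alpha$ satisfies $\|f-L_\alpha f\|_F\le2C_kB_{\alpha,k}(f)$.*

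**Proof.** (i) We have $B_{\alpha,1}(r)\le\int\sqrt{\lambda_\alpha}\,|dr|$ and $\sqrt{\lambda_N(y)}=O((1+|y|)^{-N})$. For determinate $F$, the values $\lambda_\alpha(y)$ decrease to $F(\{y\})$ [2]. This limit vanishes outside a countable set, and $|dr|$ has no atoms. Dominated convergence applies.

(ii) Use Theorem 1, the Cauchy–Schwarz inequality and $\|r+r_\alpha\|_F\le2\sqrt{m(2,0)}$.

(iii) Integrating (6) against $F^*$ and using (F3) gives $\|f-P\|_{F^*}\le C_kB_{\alpha,k}(f)$. Also, $\|L_\alpha f-P\|_F=\|f-P\|_{F^*}$ by (F3). $\square$

Part (i) and Theorem 1 imply Riesz's density theorem, with an error bound that does not require Carleman's condition. Part (iii) gives a rate for the mean convergence of interpolation studied by Erdős and Turán [15].

### 2.2. Distribution of $X$ is known

For a fixed $F$, Theorem 1 yields the correct order on any interval where $F$ is doubling, whatever its behaviour elsewhere.

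Let $J=[a_-,a_+]$ be a nondegenerate interval with $F(J)>0$. We say that $F$ is *doubling on $J$* with constant $L$ if $F(2I\cap J)\le LF(I)$ for every nondegenerate interval $I\subset J$. Here $2I$ is the concentric closed interval of twice the length. Put $J_n=I_n\cap J$ and
$$\Delta^2=\sum_n|J_n|^{2k}F(J_n).$$
Let $\mathcal C$ consist of the functions $r\in C^k(\mathbb R)$ that vanish outside $J$ and satisfy $|r^{(k)}|\le1$.

**Theorem 2.** *If $F$ is doubling on $J$ with constant $L$, then*
$$c\,\Delta\le\sup_{r\in\mathcal C}\|r-r_\alpha\|_F\le C\Delta,$$
*where $c,C>0$ depend only on $k$ and $L$.*

**Proof.** By iterating the doubling condition, nested subintervals of $J$ with comparable lengths have comparable masses.

*Upper bound.* Every $r\in\mathcal C$ satisfies $|r^{(j)}(x)|\le\operatorname{dist}(x,\partial J)^{k-j}$ for $j\le k$. If at most $2k+2$ cells meet $J$, comparison with the longest $J_n$ gives
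$$\|r-r_\alpha\|_F^2\le\|r\|_F^2\le|J|^{2k}F(J)\le C\Delta^2.$$

Otherwise, let $u_-$ and $u_+$ be the total lengths of the first and the last $k+1$ nonempty sets $J_n$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$. Put
$$\tilde r(x)=r(x)\,\chi\Big(\frac{x-a_-}{u_-}\Big)\chi\Big(\frac{a_+-x}{u_+}\Big).$$
Leibniz's rule gives $|\tilde r^{(k)}|\le C$. Comparison with the longest $J_n$ in each end group gives
$$\|r-\tilde r\|_F^2\le\sum_\pm(2u_\pm)^{2k}F(\{x\in J:|x-a_\pm|\le2u_\pm\})\le C\Delta^2.$$

If $\tilde r$ does not vanish identically on $I_n$, then $I_n^*=I_{n-1}\cup\dots\cup I_{n+k}$ lies in $J$. For $y$ in the interior of $I_n$, facts (F1) and (F2) give $d_k(y)\le|I_n^*|^{k-1}$ and $\lambda_\alpha(y)\le F(I_n^*)$. Summing over these $n$, we obtain
$$B_{\alpha,k}(\tilde r)^2\le C\sum|I_n^*|^{2k}F(I_n^*)\le C\Delta^2.$$
In the last step, each $I_n^*$ is compared with its longest cell, and each cell is used at most $k+2$ times. Theorem 1 completes the upper bound.

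*Lower bound.* Let $J_n$ have length $h>0$ and midpoint $z$. Rescale a fixed smooth bump to obtain $\phi_-,\phi_+\in\mathcal C$, supported in $(z-h/4,z)$ and $(z,z+h/4)$. We may arrange that each is at least $ch^k$ on the middle half of its interval.

Choose $f_n=s_-\phi_-+s_+\phi_+$, with $\max|s_\pm|=1$, so that its projection $P$ onto the polynomials of degree at most $\alpha$ vanishes at $z$. This imposes one linear condition on two coefficients. Doubling gives $\|f_n\|_F^2\ge ch^{2k}F(J_n)$.

The polynomial $R=P/(x-z)$ has degree less than $\alpha$, and every zero of $p_\alpha$ is at distance at least $h/2$ from $z$. By (F3),
$$\|R\|_F=\|R\|_{F^*}\le\frac2h\|P\|_{F^*}\le\frac2h\|P\|_F.$$
Since $|x-z|\le h/4$ on the support of $f_n$,
$$\|P\|_F^2=\int f_nP\,dF\le\frac h4\|f_n\|_F\|R\|_F\le\frac12\|f_n\|_F\|P\|_F.$$
Hence $\|f_n-P\|_F^2\ge\frac34\|f_n\|_F^2$.

The supports of the $f_n$ are disjoint, so every sum $r=\sum\pm f_n$ belongs to $\mathcal C$. The average of $\|r-r_\alpha\|_F^2$ over all choices of signs is at least $\frac34\sum\|f_n\|_F^2\ge c\Delta^2$. $\square$

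**Example 1.** The known spacing of Jacobi and Laguerre zeros [16] gives $\Delta\asymp\alpha^{-k}$ for a Beta distribution with $J=[0,1]$. It gives $\Delta\asymp\alpha^{-k/2}$ for an exponential distribution with a fixed $J\subset(0,\infty)$. These are the classical rates. Theorem 2 remains valid, with the same $c$ and $C$, after atoms, gaps or irregular tails with $2\alpha$ finite moments are introduced outside $J$. Their effect on the order of the error is recorded by the zeros of $p_\alpha$ in $J$.

### 2.3. Distribution of $X$ is unknown

Suppose now that the distribution of $X$ is known only to lie in $\mathcal M$. Fix any canonical set $t_0<\dots<t_\alpha$, and write $w_n=\lambda_\alpha(t_n)$.

For $1\le\beta<\infty$, let $\mathcal P_\beta$ be the set of laws of $(X,Y)$ such that $X\sim G\in\mathcal M$, $Y$ is bounded, and $r$ has a version satisfying
$$\sum_i|r(u_{i+1})-r(u_i)|^\beta\le1\qquad\text{whenever }u_1<u_2<\cdots.$$
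Define the minimax error
$$\mathcal R_\beta=\inf_{\hat r}\ \sup_{\mathcal P_\beta}\|\hat r-r\|_G.$$
The infimum is over all rules that assign a Borel function to the data $m(i,j)$, $i\le2$, $j\le2\alpha$. Put
$$\Gamma_\beta=\max_{\sum|c_n|^\beta\le1}\sum_nw_nc_n^2=
\begin{cases}\max_nw_n,&1\le\beta\le2,\\[2pt]
\big(\sum_nw_n^{\beta/(\beta-2)}\big)^{(\beta-2)/\beta},&\beta>2.\end{cases}$$

**Theorem 3.**

*(i) Let $f$ be a left-continuous step function whose jumps lie in $\{t_0,\dots,t_\alpha\}$. There is $G\in\mathcal M$ such that $\|f-P\|_G\ge\frac13B_{\alpha,1}(f)$ for every polynomial $P$ of degree at most $2\alpha$.*

*(ii) With an absolute constant $C$,*
$$\tfrac1{50}\Gamma_\beta\le\mathcal R_\beta^2\le C\,\Gamma_\beta.$$
*The approximant (2) attains the upper bound for all $\beta$ simultaneously.*

**Proof.** We begin with a construction used in both lower bounds. Let $c_0,\dots,c_\alpha$ be real numbers with $S=\sum w_nc_n^2>0$. For small $\delta>0$, place mass $w_n/4$ at each of the points $t_n\pm\delta$. Add one quarter of each of the distributions in (F2) belonging to two other canonical sets. These supply $2\alpha+2$ auxiliary atoms.

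The moments of the resulting measure differ from the prescribed ones by $O(\delta)$. Vandermonde matrices have full rank, so changing the auxiliary masses by $O(\delta)$ produces a distribution $G\in\mathcal M$.

Define $\eta(t_n\pm\delta)=\pm c_n$. By the same rank argument, we can give $\eta$ values $O(\delta)$ at the auxiliary atoms so that
$$\int x^j\eta\,dG=0,\qquad0\le j\le2\alpha. \tag{7}$$
Set $\eta=0$ elsewhere. Then $S/2\le\|\eta\|_G^2\le S/2+O(\delta^2)$.

(i) We may assume that $f$ is not constant. Let $c_n$ be its jump at $t_n$, so that $S=B_{\alpha,1}(f)^2$. Then $\int f\eta\,dG=S/4+O(\delta)$. By (7),
$$\|f-P\|_G\ge\frac{\int f\eta\,dG}{\|\eta\|_G}.$$
As $\delta\to0$, the right side tends to $\sqrt{S/8}>\sqrt S/3$.

(ii) Choose the $c_n$ to attain $\Gamma_\beta$. For any increasing sequence $(u_i)$,
$$\Big(\sum_i|\eta(u_{i+1})-\eta(u_i)|^\beta\Big)^{1/\beta}\le2\Big(\sum_x|\eta(x)|^\beta\Big)^{1/\beta}\le4+O(\delta).$$
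For small $\delta$, both laws given by $X\sim G$ and $Y=\pm\eta(X)/5$ therefore belong to $\mathcal P_\beta$. By (7), they have identical data. Every rule has error at least $\|\eta\|_G/5$ at one of them, which proves the lower bound.

For the upper bound, take any law in $\mathcal P_\beta$. Put $A_0=(-\infty,t_0]$, $A_n=(t_{n-1},t_n]$ for $1\le n\le\alpha$, and $A_{\alpha+1}=(t_\alpha,\infty)$. Let $\omega_n$ be the oscillation of $r$ on the closure of $A_n$. Then $\sum\omega_n^\beta\le1$.

Let $f=r(t_n)$ on $A_n$ for $n\le\alpha$, and $f=r(t_\alpha)$ on $A_{\alpha+1}$. By (F2), $G(A_n)\le w_{n-1}+w_n$, where $w_{-1}=w_{\alpha+1}=0$. Hence
$$\|r-f\|_G^2\le\sum_n(w_{n-1}+w_n)\omega_n^2\le2\Gamma_\beta.$$
The jump of $f$ at $t_n$ has modulus at most $\omega_{n+1}$, and each cell contains exactly one $t_n$. Thus $B_{\alpha,1}(f)^2\le\Gamma_\beta$. Theorem 1 now gives $\|r-r_\alpha\|_G\le(\sqrt2+C_1)\sqrt{\Gamma_\beta}$. $\square$

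**Remark 2.** Every point other than a zero of $p_\alpha$ belongs to a canonical set. Part (i), applied to a single jump, therefore shows that the weight $\sqrt{\lambda_\alpha}$ in (1) is optimal, up to an absolute factor, among continuous weights determined by the moments.

By (F2), the diameter of $\mathcal M$ in the Kolmogorov distance lies between $\frac12\max w_n$ and $2\max w_n$. For $\beta\le2$, the squared minimax error for $r$ is thus comparable to the uncertainty that the moments leave in the distribution function of $X$.

## 3. Approximating the derivative function

As observed in [1], integration by parts converts the moments of a density into those of its derivative. Combined with Theorem 1, this recovers the logarithmic derivative, also on unbounded supports.

**Corollary 2.** *Let $F$ have a density $g$ that is absolutely continuous on $\mathbb R$, with $g'=\psi g$ and $\psi\in L^2(F)\cap\mathcal V_k$. Put $\psi_\alpha=-\sum_{j\le\alpha}E[p_j'(X)]\,p_j$. Then*
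$$\|\psi-\psi_\alpha\|_F\le C_kB_{\alpha,k}(\psi).$$

**Proof.** Both $p_jg$ and its derivative are integrable. Hence $\int p_j\psi\,dF=-Ep_j'(X)$, and $\psi_\alpha$ is the orthogonal projection of $\psi$. Apply Theorem 1. $\square$

### 3.1. Multiplicative censoring and sample moments

Let $X=X^*V$, where $X^*>0$ has density $f^*$ and $V$ is an independent uniform variable on $(0,1)$. The density $g$ of $X$ satisfies $f^*(x)=-xg'(x)$. The ratio $\tau=f^*/g$ has the moments
$$\int x^j\tau\,dF=E(X^*)^j=(j+1)\,m(0,j).$$
Its projection $\tau_\alpha$ is therefore determined by the moments of the censored variable. If $\tau\in L^2(F)\cap\mathcal V_k$, Theorem 1 gives $\|\tau-\tau_\alpha\|_F\le C_kB_{\alpha,k}(\tau)$.

Since Theorem 1 allows discrete distributions, it also applies directly to a sample.

**Corollary 3.** *Let $(X_i,Y_i)$, $i\le N$, be independent copies of $(X,Y)$, with $r\in\mathcal V_k$ and $\sigma^2(x)\le\sigma_0^2$. Here $X$ need not have finite moments. Compute $\hat r_\alpha$ and $\hat B_{\alpha,k}$ from the sample moments. Whenever the $X_i$ take more than $\alpha$ distinct values,*
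$$E\Big[\frac1N\sum_{i=1}^N\big(\hat r_\alpha(X_i)-r(X_i)\big)^2\,\Big|\,X_1,\dots,X_N\Big]\le C_k^2\hat B_{\alpha,k}(r)^2+\frac{(\alpha+1)\sigma_0^2}N.$$

**Proof.** The vector of fitted values is an orthogonal projection, of rank $\alpha+1$, of $(Y_1,\dots,Y_N)$. This bounds the variance term. The squared bias is bounded by Theorem 1, applied to the empirical distribution of the $X_i$. $\square$

## 4. Conclusion

For any predictor with $2\alpha$ finite moments and more than $\alpha$ support points, the moments that produce the least-squares approximant also bound its mean-square error in terms of the smoothness of $r$. The constant does not depend on the distribution. For M-determinate distributions, the bound makes Riesz's theorem quantitative.

The bound yields the exact order in two settings. The first is polynomial approximation of smooth functions supported on an interval where $F$ is doubling. The second is recovery by arbitrary rules over classes of bounded $\beta$-variation, when the predictor may have any distribution on $\mathbb R$ with the given moments. We do not claim that it is sharp for smooth functions under every fixed $F$, and we have not optimized $C_k$. Other norms and multivariate predictors are not treated.
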